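# Exact Recovery from Reward Poisoning Attacks in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cost-minimizing attacker can force any policy on a reinforcement learning agent by modifying its rewards. Existing defenses against this attack hedge over the true rewards that could have produced the poisoned ones. We ask when the attack can instead be undone. We show that action-independent rewards can be recovered exactly in every MDP, for every $\ell_p$ attack cost with $1<p<\infty$, without knowing the attacker's goal or bounding its budget. For the Euclidean attack we prove three further results: a) the decoder is stable, with an optimal misspecification constant; b) a sign condition characterizes the reward classes that are recoverable in every ergodic MDP; and c) for typical rewards and moderate attack parameters, recovery succeeds with up to $|S||A|-(2+o(1))|S|\ln|A|$ random features, where the constant $2$ is sharp.

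## 1 Introduction

An agent that learns from rewards is only as reliable as the channel that delivers them. In a *targeted reward poisoning attack*, an adversary makes the cheapest change to the rewards that renders a policy of its choice optimal [1, 2]. Since the change may be arbitrarily large, defenses based on a corruption budget do not apply.

Banihashem, Singla and Radanovic [3] observed that the attacker's frugality leaks information. The true reward must lie in a cone determined by the poisoned one, and their defense maximizes the worst-case score over this cone. They also proved that, in general, no defense removes more than half of the damage.

That lower bound ranges over all reward functions, whereas an agent often knows the form of its reward. For instance, two of the three environments in the main text of [3] have rewards that depend only on the state. This leads to our question: *When does the poisoned reward determine the true one?*

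The attack can erase everything that the reward says about the relative merits of policies. However, a reward has $|S|$ further degrees of freedom, given by potential shaping, which have no effect on behavior. The attacker uses these only to lower its cost. Its output therefore satisfies $|S|$ equations that do not involve its goal, and these equations determine one number per state.

The table illustrates this on the chain environment of [3, Figure 1], where the robust defense scores $0.03$ and the optimal policy scores $0.34$. From the rounded poisoned rewards printed there, our decoder returns the true rewards to within $0.003$.

| | $s_0$ | $s_1$ | $s_2$ | $s_3$ |
|---|---|---|---|---|
| poisoned, *left* | −2.50 | 0.50 | 0.07 | −0.50 |
| poisoned, *right* | −2.50 | 0.13 | 0.61 | 0.19 |
| decoded | −2.501 | 0.499 | 0.499 | −0.497 |
| true | −2.5 | 0.5 | 0.5 | −0.5 |

**Contributions.**

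- We recover rewards with one unknown per state exactly, for a broad family of attack costs and goals (Theorem 1).
- We bound the decoding error for arbitrary rewards, suboptimal attackers and noisy observations (Theorem 2).
- We determine exactly which pairs of rewards the attack of [3] can make indistinguishable (Theorem 3). It follows that the classes in Theorem 1 are maximal.
- We show that the attack on a typical reward erases only $O(|S|\ln|A|)$ dimensions, whatever the dynamics, and we find the sharp constant for a fixed target (Theorem 4).

## 2 Related Work

Our results draw on four lines of work.

**Minimum-cost poisoning and defenses.** The attack model comes from [1, 2], and [4] extends it to sets of target policies. The closest work is [3], whose journal version also treats more general costs. Nika et al. [5] tune that defense online, and Aguilar Escamilla et al. [6] characterize which linear MDPs can be attacked cheaply. To our knowledge, inversion of the attack has not been studied. We use the description of its preimages from [3].

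**Corrupted rewards.** Everitt et al. [7] show that general reward corruption cannot be overcome. Mancuso et al. [8] detect corruption that is sufficiently spiky. In Theorem 1, every entry may be corrupted, by any amount.

**Shaping and identifiability.** Potential shaping is due to Ng et al. [9]. Jenner et al. [10] select a divergence-free representative in each shaping class. For quadratic costs, our Lemma 2 says that the attacker's perturbation is such a representative. Inverse reinforcement learning identifies action-independent rewards from behavior, up to a constant and under conditions on the dynamics [11, 12]. We use the complementary part of the reward and need neither qualification.

**Techniques.** The $\ell_1$ argument behind Theorem 1 belongs to the theory of M-functions and order-preserving maps [13, 14]. Theorem 2 is an adjoint form of the oblique-projection analysis of temporal difference learning [15], where the factor $(1-\gamma^2)^{-1/2}$ is classical. The link between the length of a Gaussian projection and the dimension of the face it meets underlies [16, 17], and Lemma 3 is a version of it for translated cones.

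## 3 Formal Setting

### 3.1 Preliminaries

We consider an MDP with $n=|S|$ states, $k=|A|\ge2$ actions, transitions $P$, discount $\gamma\in[0,1)$ and initial distribution $\sigma$. A policy $\pi$ has normalized state-action occupancy $\psi^\pi$, state occupancy $\mu^\pi$, and score $\langle\psi^\pi,R\rangle$ under a reward $R\in\mathbb R^{S\times A}$.

The *flow operator* is
$$(Bx)(s')=\sum_a x(s',a)-\gamma\sum_{s,a}P(s,a,s')\,x(s,a).$$
It has rank $n$ and satisfies
$$B\psi^\pi=(1-\gamma)\sigma,\qquad \sum_s(Bx)(s)=(1-\gamma)\sum_{s,a}x(s,a).\tag{1}$$
The *shaping terms* are the vectors $(B^\top v)(s,a)=v(s)-\gamma(Pv)(s,a)$ for $v\in\mathbb R^S$. They form a subspace $\mathcal H$. Adding one to the reward changes no score difference and no advantage.

### 3.2 Reward Poisoning Attacks

We write $\overline R$ for the true reward and $\widehat R$ for the poisoned one.

**Euclidean attack.** Assume the MDP is ergodic, so that $\mu_{\min}=\min_{\pi,s}\mu^\pi(s)>0$. Fix a deterministic target $\pi_\dagger$. For each *off-target* pair $(s,a)$, meaning $a\ne\pi_\dagger(s)$, let $\pi_\dagger\{s;a\}$ play $a$ in $s$ and follow $\pi_\dagger$ elsewhere. Put $\phi_{s,a}=\psi^{\pi_\dagger\{s;a\}}-\psi^{\pi_\dagger}$. For $\epsilon>0$, the attack $\mathcal A(\overline R,\pi_\dagger,\epsilon)$ of [2, 3] is the solution of
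$$\min_R\|R-\overline R\|_2\quad\text{s.t.}\quad\langle\phi_{s,a},R\rangle\le-\epsilon\ \text{ for all off-target }(s,a).\tag{P1}$$

**Lemma 1** ([3, Lemma 1]). *Let $\widehat R$ be feasible for (P1), and let $\Theta$ be its set of tight constraints. Then $\mathcal A(R,\pi_\dagger,\epsilon)=\widehat R$ if and only if $R=\widehat R+\sum_{i\in\Theta}\lambda_i\phi_i$ for some $\lambda\ge0$.*

The only nonzero off-target entry of $\phi_{s,a}$ is at $(s,a)$, and it is at least $\mu_{\min}$. These $nk-n$ vectors are therefore independent, and by (1) they form a basis of $\ker B$.

**General attack.** A *goal* is a nonempty set $\mathcal G$ of rewards with $\mathcal G+\mathcal H=\mathcal G$. It may be nonconvex and may depend on $\overline R$. The attacker outputs any solution of
$$\min_{R\in\mathcal G}\ \sum_{s,a}f_{s,a}\big(\overline R(s,a)-R(s,a)\big),\tag{P2}$$
where each derivative $f'_{s,a}$ is an increasing bijection of $\mathbb R$. This covers all weighted $\ell_p$ costs with $1<p<\infty$. Any requirement on score differences or advantages defines a goal. Examples are the constraints of (P1), the $Q$-value margins of [1], and forcing a set of policies.

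### 3.3 Problem Statement

The agent knows the MDP apart from its reward. It also knows the cost function, $\widehat R$, and a class $\mathcal R$ containing $\overline R$. It does not know the goal. As in [3], the attacker may change every entry, so $\widehat R$ need not lie in $\mathcal R$.

We call $\mathcal R$ *recoverable* if attacks on distinct members never have the same output. The *attack influence* of a policy is $\Delta^\pi=\max_{\pi'}\langle\psi^{\pi'}-\psi^\pi,\overline R\rangle$. An agent that recovers $\overline R$ attains influence zero. Remaining proofs are deferred to the Appendix.

## 4 Action-Independent Reward Setting

### 4.1 Exact Recovery

Our starting point is a conservation law.

**Lemma 2.** *If $\widehat R$ solves (P2), then the vector $z(s,a)=f'_{s,a}(\overline R(s,a)-\widehat R(s,a))$ satisfies $Bz=0$. In particular, $B\widehat R=B\overline R$ under (P1).*

Indeed, $\widehat R+B^\top v$ is feasible for every $v$, so the gradient of its cost vanishes at $v=0$.

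We apply this to a class slightly wider than the action-independent rewards. Fix a known reward $R_0$ and known weights $w(s,a)\ge0$, with $w(s,\cdot)\ne0$ for every $s$. Let
$$\mathcal R_w=\{R_r:r\in\mathbb R^S\},\qquad R_r(s,a)=R_0(s,a)+w(s,a)\,r(s).$$
For a candidate $r$, define
$$z_r(s,a)=f'_{s,a}\big(R_r(s,a)-\widehat R(s,a)\big).$$

**Theorem 1.** *In any MDP, let $\overline R=R_{\bar r}$, and let $\widehat R$ solve (P2) for any goal. Then $\bar r$ is the unique solution of $Bz_r=0$. From any $r_0$, the iteration*
$$\sum_a z_{r_{t+1}}(s',a)=\gamma\sum_{s,a}P(s,a,s')\,z_{r_t}(s,a)\qquad(s'\in S)\tag{2}$$
*is well defined and converges to $\bar r$, with $\|z_{r_t}-z_{\bar r}\|_1\le\gamma^t\|z_{r_0}-z_{\bar r}\|_1$.*

Each step solves one monotone scalar equation per state. For (P1) and action-independent rewards, the solution has the closed form
$$\bar r=\tfrac1k\,(I-\gamma P_{\rm u}^\top)^{-1}B\widehat R,\tag{3}$$
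where $P_{\rm u}$ is the transition matrix of the uniformly random policy.

Formula (3) uses only $B\widehat R=B\overline R$. It therefore also undoes any sequence of Euclidean attacks with different targets. It likewise undoes any number of gradient steps on a differentiable shaping-invariant loss, since such gradients lie in $\ker B$.

The range $1<p<\infty$ is exact: recovery can fail for both $p=1$ and $p=\infty$ (Appendix A.1).

### 4.2 Stability and Attack Influence

We now allow an arbitrary $\overline R$. Let the cost be the norm $\|x\|_\nu=(\sum_{s,a}\nu(s,a)x(s,a)^2)^{1/2}$, where $\nu$ is a positive distribution with state marginal $\nu(s)$. Uniform $\nu$ gives the cost in (P1), up to scale.

Let $\mathcal S$ be the space of action-independent rewards, and let $J$ be the $\nu$-orthogonal projection onto it. The decoder of Theorem 1 is now linear: $DR$ is the unique member of $\mathcal S$ for which $R-DR$ is $\nu$-orthogonal to $\mathcal H$. Its stability is governed by
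$$\kappa=\max_{0\ne h\in\mathcal H}\frac{\|h\|_\nu}{\|Jh\|_\nu}.$$

**Theorem 2.** *Let $\widehat R$ be any member of a goal $\mathcal G$. Put $c=\|\widehat R-\overline R\|_\nu$ and $c_*=\inf_{R\in\mathcal G}\|R-\overline R\|_\nu$.*

*(a) For every observation error $\xi$,*
$$\|D(\widehat R+\xi)-\overline R\|_\nu\le\kappa\Big(\|\overline R-J\overline R\|_\nu+\sqrt{c^2-c_*^2}+\|\xi\|_\nu\Big).$$

*(b) In any given MDP, no decoder satisfies this bound for all rewards and goals with a constant below $\kappa$, even when $c=c_*$ and $\xi=0$.*

*(c) We have $\kappa^2\le1+\gamma^2/\big(2(1-\gamma)^2\min_s\nu(s)\big)$. If $\nu$ is stationary, that is, $\sum_{s,a}\nu(s,a)P(s,a,s')=\nu(s')$, then $\kappa^2\le1/(1-\gamma^2)$.*

Two occupancy measures are at Euclidean distance at most $\sqrt2$. Under (P1), a policy $\pi$ that is optimal for $D\widehat R$ therefore satisfies
$$\Delta^\pi\le\sqrt2\,\kappa\,\|\overline R-J\overline R\|_2.$$
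Unlike the general influence bounds of [3], this bound involves neither $\widehat R$, nor $\epsilon$, nor the quality of the target.

## 5 General Reward Class Setting

We next ask how much larger a recoverable class can be. Throughout this section the attack is (P1).

### 5.1 Worst-Case Rewards

**Theorem 3.** *Fix $S$, $A$ and rewards $R\ne R'$, and let $x=R-R'$. The following are equivalent.*

1. *$\mathcal A(R,\pi_\dagger,\epsilon)=\mathcal A(R',\pi_\dagger,\epsilon)$ for some ergodic MDP on $(S,A)$, some $\pi_\dagger$ and some $\epsilon>0$.*
2. *$Bx=0$ for some MDP on $(S,A)$.*
3. *The entries of $x$ sum to zero, and $x(s,\cdot)$ has both a positive and a negative entry for some state $s$.*

The substantial implication is from 3 to 1. A large $\epsilon$ need not make all constraints tight, so the dynamics must be built to hide $x$ and to make every constraint bind at once.

**Corollary 1.** *A class is recoverable in every ergodic MDP if and only if no difference of two members satisfies condition 3. Each $\mathcal R_w$ is maximal among such classes. A linear class has this property if and only if its zero-sum members lie in some $\mathcal R_w$ with $R_0=0$. Its dimension is then at most $|S|$.*

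### 5.2 Typical Rewards

By Lemma 1, the attack hides only the $|\Theta|$ directions belonging to tight constraints. We show that typically there are few of them.

Let $F$ be a known $nk\times d$ feature matrix with independent standard Gaussian entries, where $1\le d\le nk$. Let $\mathcal R$ be its range, and let $\overline R=F\theta$ for a fixed unit vector $\theta$.

The agent computes $\pi_\dagger$ as the optimal policy under $\widehat R$. It finds the set $\widehat\Theta$ of pairs $i$ that maximize $\langle\phi_i,\widehat R\rangle$, and solves the linear system
$$F\theta'-\sum_{i\in\widehat\Theta}\lambda_i\phi_i=\widehat R\tag{4}$$
for $(\theta',\lambda)$.

**Theorem 4.** *Consider any sequence of ergodic MDPs and attack parameters with $k\to\infty$ and $\epsilon/\mu_{\min}=o(\sqrt{\ln k})$. The quantities $n,P,\gamma,\sigma$ may vary along the sequence. For fixed $\eta>0$, each of the following holds with probability tending to one.*

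*(a) If the target is fixed in advance and $d\le nk-(2+\eta)n\ln k$, then (4) has a unique solution, and $\theta'=\theta$.*

*(b) If $d\le nk-15n\ln k$, the same holds for all targets simultaneously. The attacker may thus choose its target after seeing $F$ and $\overline R$.*

*(c) Suppose that transitions do not depend on actions, the target is fixed in advance, and $d\ge nk-(2-\eta)n\ln k$. Then infinitely many members of $\mathcal R$ are mapped to $\widehat R$.*

Thus a guarantee for all rewards and MDPs allows one unknown per state, while typical recovery allows all but $O(\ln|A|)$ unknowns per state.

## 6 Numerical Illustration

The table in Section 1 can be checked by hand. In the chain, $\gamma=0.99$ and
$$P(s,a,s')=\tfrac1{30}+\tfrac{13}{15}\mathbf 1[s'\text{ is the intended successor}].$$
By (1), vectors in $\ker B$ sum to zero, so the constant $\frac1{30}$ drops out. Since $\frac{13}{15}\gamma=0.858$, the equation $B(R_r-\widehat R)=0$ becomes
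$$\begin{aligned}2r(s_0)-0.858\,(r(s_0)+r(s_1))&=-3.284,\\ 2r(s_1)-0.858\,(r(s_0)+r(s_2))&=2.71494,\\ 2r(s_2)-0.858\,(r(s_1)+r(s_3))&=0.99746,\\ 2r(s_3)-0.858\,(r(s_2)+r(s_3))&=-0.9964.\end{aligned}$$
Its solution is the decoded row. The computation uses neither the target nor $\epsilon$, and it restores $s_2$, where both entries were poisoned.

## 7 Concluding Discussions

We have shown that knowing the form of the reward can make a minimum-cost attack exactly reversible. Three limitations suggest further work.

**Defense-aware attacks.** Like [3], we assume that the attacker optimizes against an undefended agent. If some member of $\mathcal R$ meets its goal, an informed attacker can output that member and be indistinguishable from no attack. Theorem 2 lower bounds the extra cost of any such evasion of $D$.

**Restricted attacks.** Constraints on the range of $\widehat R$, or on which entries may change, break shaping invariance. Our results do not cover them.

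**Small attack parameters.** The construction in Theorem 3 takes $\epsilon$ large relative to the rewards. It leaves open which classes can be recovered up to an error of order $\epsilon$.

## Appendix A: Proofs of Section 4

### A.1 Proof of Theorem 1

Put $g(r)(s)=\sum_a z_r(s,a)$. Each $z_r(s,a)$ is a continuous nondecreasing function of $r(s)$ alone. It is an increasing bijection when $w(s,a)>0$. Hence $g$ is a coordinatewise homeomorphism of $\mathbb R^S$, and (2) is well defined.

For any $r$ and $r'$, the entries of $z_r-z_{r'}$ within one state have a common sign. Therefore
$$\|g(r)-g(r')\|_1=\|z_r-z_{r'}\|_1.\tag{5}$$
The equation $Bz_r=0$ reads $g(r)=\gamma P^\top z_r$, so its solutions are exactly the fixed points of (2). By Lemma 2, $\bar r$ is one of them. Since $P^\top$ does not increase the $\ell_1$ norm, (5) gives
$$\|z_{r_{t+1}}-z_{\bar r}\|_1=\gamma\|P^\top(z_{r_t}-z_{\bar r})\|_1\le\gamma\|z_{r_t}-z_{\bar r}\|_1.$$
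Thus $g(r_t)\to g(\bar r)$, and so $r_t\to\bar r$. Starting the iteration at any fixed point proves uniqueness. ∎

**The cases $p=1$ and $p=\infty$.** We use the constraints of (P1) with two actions, and list the target action first.

For $p=1$, take a single state. The reward $(\epsilon,0)$ is an optimal attack on $(r,r)$ for every $r\in[0,\epsilon]$.

For $p=\infty$, take two states with action-independent transitions and occupancies $1/3$ and $2/3$. The required reward gaps are $3\epsilon$ and $3\epsilon/2$, so the optimal cost is $3\epsilon/2$. The reward with rows $(3\epsilon/2,-3\epsilon/2)$ and $(3\epsilon/4,-3\epsilon/4)$ is an optimal attack whenever $r(s_1)=0$ and $|r(s_2)|\le3\epsilon/4$.

### A.2 Proof of Theorem 2

All norms and inner products here are weighted by $\nu$, and we identify $\mathcal S$ with $\mathbb R^S$.

Let $P_\nu$ be the transition matrix of the policy $\nu(s,a)/\nu(s)$. Since $JB^\top v=(I-\gamma P_\nu)v$, the map $J:\mathcal H\to\mathcal S$ is a bijection. Hence $\kappa$ is finite and $\mathcal S\cap\mathcal H^\perp=\{0\}$. These two subspaces have complementary dimensions, so $D$ is well defined.

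*Part (a).* Given $y$, put $e=Dy$ and choose $h\in\mathcal H$ with $Jh=e$. Then
$$\|e\|^2=\langle e,h\rangle=\langle y,h\rangle.$$
Writing $Q$ for the orthogonal projection onto $\mathcal H$, we obtain
$$\|Dy\|\le\kappa\|Qy\|\le\kappa\|y\|.\tag{6}$$

If $Jy=0$, then $\langle y,h\rangle=\langle y,h-e\rangle$ and $\|h-e\|^2\le(\kappa^2-1)\|e\|^2$. Hence $\|Dy\|^2\le(\kappa^2-1)\|y\|^2$. As $Dy\perp y$, this gives $\|Dy-y\|\le\kappa\|y\|$. Take $y=\overline R-J\overline R$. Since $D$ fixes $\mathcal S$,
$$\|D\overline R-\overline R\|\le\kappa\|\overline R-J\overline R\|.$$

Next, $\widehat R-Q(\widehat R-\overline R)$ belongs to $\mathcal G$, and its squared cost is $c^2-\|Q(\widehat R-\overline R)\|^2$. Thus $\|Q(\widehat R-\overline R)\|^2\le c^2-c_*^2$. The claim now follows by applying (6) to the last two terms of
$$D(\widehat R+\xi)-\overline R=(D\overline R-\overline R)+D(\widehat R-\overline R)+D\xi.$$

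*Part (b).* We first find a nonzero $x\perp\mathcal H$ with $\|x\|=\kappa\|x-Jx\|$. If $\kappa=1$, then $\mathcal H=\mathcal S$ and any nonzero $x\perp\mathcal S$ works.

Otherwise, let $h$ attain $\kappa$ with $\|Jh\|=1$, and put $x=h-\kappa^2Jh$. The first-order condition for the maximum is $\langle h,h'\rangle=\kappa^2\langle Jh,h'\rangle$ for all $h'\in\mathcal H$. So $x\perp\mathcal H$. Moreover, $\|x-Jx\|^2=\kappa^2-1$ and $\|x\|^2=\kappa^2(\kappa^2-1)$.

For the goal $\mathcal G=\mathcal H$, the optimal attack maps both $x$ and $-x$ to $0$. Every decoder errs by at least $\|x\|$ on one of them.

*Part (c).* Let $h=B^\top v$ and $e=Jh$, and let $\operatorname{sp}$ denote maximum minus minimum. From $v=\sum_{t\ge0}\gamma^tP_\nu^te$ we get $\operatorname{sp}(v)\le\operatorname{sp}(e)/(1-\gamma)$. Also, $\operatorname{sp}(e)^2\le2\|e\|^2/\min_s\nu(s)$.

The quantity $\|h\|^2-\|e\|^2$ is the average over states of the variance of $\gamma(Pv)(s,\cdot)$. It is therefore at most $\gamma^2\operatorname{sp}(v)^2/4$, which gives the first bound.

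If $\nu$ is stationary, Jensen's inequality gives $\|h-v\|=\gamma\|Pv\|\le\gamma\|v\|$. Squaring and using $\langle h,v\rangle=\langle e,v\rangle$, we get
$$\|h\|^2\le2\|e\|\|v\|-(1-\gamma^2)\|v\|^2\le\frac{\|e\|^2}{1-\gamma^2}.\qquad∎$$

## Appendix B: Proofs of Section 5

### B.1 Proof of Theorem 3

Lemma 2 shows that 1 implies 2.

Assume 2. By (1), $x$ sums to zero. If no state had entries of both signs, then
$$\|x\|_1=\sum_s\Big|\sum_a x(s,a)\Big|=\gamma\|P^\top x\|_1\le\gamma\|x\|_1,$$
contradicting $x\ne0$. So 2 implies 3.

Now assume 3, with both signs occurring at $s_0$. Let $A_+=\{a:x(s_0,a)>0\}$ and $A_-=A\setminus A_+$, with sizes $k_+$ and $k_-$. For any vector $z$, define its *totals* by
$$z_\pm=\sum_{a\in A_\pm}z(s_0,a),\qquad z_s=\sum_a z(s,a)\quad(s\ne s_0).$$
The totals of $x$ are a positive multiple of $(1,-q,(u_s)_{s\ne s_0})$, where $q>0$ and $1-q+\sum_{s\neq s_0}u_s=0$.

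*Part 1 (Parameters).* We claim that there are positive numbers $(y_s)_{s\in S}$, with $y_0$ denoting $y_{s_0}$, such that
$$y_0>q,\qquad y_s+u_s>0,\qquad qy_0+u_sy_s>0\quad(s\ne s_0),\tag{7}$$
and
$$\ell(y):=\frac{q(y_0-q)}{k_-}+\sum_{s\ne s_0}u_s\Big(y_s-\frac{y_s+u_s}{k}\Big)=\frac1{k_+}.\tag{8}$$

The positive solutions of (7) form a convex set. Fixing $y_s>|u_s|$ and letting $y_0\to\infty$ shows that this set is nonempty and that $\ell$ is unbounded above on it. Its closure is given by the corresponding weak inequalities. By continuity, it suffices to find a point of the closure with $\ell\le0$.

Let $b$ be the largest of $q^2$ and the numbers $u_s^2$ with $u_s<0$. Take $y_0=b/q$. For $s\ne s_0$, take $y_s=b/|u_s|$ if $u_s<0$, and $y_s=0$ otherwise. The weak inequalities hold, and
$$\ell(y)\le\frac{b-q^2}{k_-}-\sum_{s:\,u_s<0}\Big[\Big(1-\frac1k\Big)b+\frac{u_s^2}k\Big].$$
If $b=q^2$, this is nonpositive. Otherwise one summand equals $b$, and it is again nonpositive. The claim follows.

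*Part 2 (The MDP).* For $s\ne s_0$, put
$$m_s^-=y_0/y_s,\qquad m_s^+=q\,m_s^-+u_s.$$
Both are positive by (7). The initial state is $s_0$, and the transitions are as follows.

- In $s\ne s_0$, every action stays with probability $\gamma$ and otherwise moves to $s_0$.
- In $s_0$, an action in $A_\pm$ moves to each $s\ne s_0$ with probability $(1-\gamma^2)m_s^\pm/\gamma$ and otherwise stays.

Choose $\gamma<1$ so close to $1$ that the probability of staying at $s_0$ is positive. Every policy then induces an irreducible aperiodic chain.

For $s\ne s_0$ we have
$$(Bz)(s)=(1-\gamma^2)\,(z_s-m_s^+z_+-m_s^-z_-).$$
Together with (1), this shows that $Bz=0$ whenever the totals of $z$ are proportional to $(1,-q,u)$. In particular, $Bx=0$.

Take any target with $\pi_\dagger(s_0)\in A_-$. Its state occupancy is $C/y_s$ for a normalizing constant $C>0$. Let $e_{s,a}$ be the coordinate vectors, and abbreviate $e_{s,\pi_\dagger(s)}$ to $e_{s,\dagger}$.

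A deviation outside $\{s_0\}\times A_+$ does not change the chain, so
$$\phi_{s,a}=\frac C{y_s}(e_{s,a}-e_{s,\dagger}).\tag{9}$$
For $a\in A_+$,
$$\phi_{s_0,a}=\frac C{qy_0}\Big(e_{s_0,a}-q\,e_{s_0,\dagger}+\sum_{s\ne s_0}u_se_{s,\dagger}\Big).\tag{10}$$
To verify (10), note that its right side lies in $\ker B$ and cancels the entry of $\psi^{\pi_\dagger}$ at $(s_0,\pi_\dagger(s_0))$. Adding it to $\psi^{\pi_\dagger}$ thus gives a solution of the flow equation supported on the actions of $\pi_\dagger\{s_0;a\}$. That solution is unique.

*Part 3 (All constraints bind).* Define
$$z(s,a)=-y_s\mathbf 1[a=\pi_\dagger(s)]+\begin{cases}(y_s+u_s)/k&s\ne s_0,\\ (y_0-q)/k_-&s=s_0,\ a\in A_-,\\ 1/k_+&s=s_0,\ a\in A_+.\end{cases}$$
Its totals are $(1,-q,u)$, so $Bz=0$. Its off-target entries are positive by (7). Its inner product with (9) is $C$. By (8), its inner product with (10) is
$$\frac C{qy_0}\Big(\frac1{k_+}-\ell(y)+qy_0\Big)=C.$$

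Since $Bx=0$, the rewards $R$ and $R'$ have the same orthogonal projection $R^\circ$ onto $(\ker B)^\perp$. Set
$$\widehat R=R^\circ-(\epsilon/C)\,z.$$
Every constraint of (P1) is tight at $\widehat R$. Both $R-\widehat R$ and $R'-\widehat R$ lie in $\ker B$. For large $\epsilon$ their off-target entries are positive, so their coordinates in the basis $(\phi_i)$ are positive. By Lemma 1, the attack maps both $R$ and $R'$ to $\widehat R$. ∎

### B.2 Proof of Corollary 1

If attacks on $R$ and $R'$ have the same output, then $BR=BR'$ by Lemma 2, even when the targets and parameters differ. The first claim therefore follows from Theorem 3.

No difference of members of $\mathcal R_w$ has mixed signs within a state. For $R\notin\mathcal R_w$, choose $R'\in\mathcal R_w$ with the same sum as $R$ in every state. Then $R-R'$ satisfies condition 3, which proves maximality.

For a linear class, let $\mathcal R^0$ be its subspace of zero-sum members. The criterion says that the restriction of $\mathcal R^0$ to each state contains no vector of mixed signs. In that case the coordinate sum is injective on the restriction, which hence lies in the span of one nonzero vector $w(s,\cdot)\ge0$. So $\mathcal R^0\subseteq\mathcal R_w$ with $R_0=0$. The converse is immediate.

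Finally, the zero-sum part of $\mathcal R_w$ has dimension $n-1$, and $\mathcal R^0$ has codimension at most one in the class. ∎

### B.3 Proof of Theorem 4

The vector $\overline R=F\theta$ is standard Gaussian. For a given target, Lemma 1 lets us write
$$x=\overline R-\widehat R=\sum_{i\in\Theta}\lambda_i\phi_i.$$
All norms below are Euclidean. We first relate $|\Theta|$ to $x$.

**Lemma 3.** *Fix a target. Almost surely, $\lambda_i>0$ for all $i\in\Theta$. For $\beta>-1$ and $t>0$, with probability at least $1-e^{-t}$,*
$$|\Theta|\ln(1+\beta)\le\beta\langle\overline R,x\rangle+\tfrac12\beta^2\|x\|^2+t.\tag{11}$$

*Proof.* For a set $T$ of constraints, let $U_T$ consist of the points $y+\sum_{i\in T}\lambda_i\phi_i$, where $y$ is feasible with tight set exactly $T$ and all $\lambda_i>0$. The pair $(y,\lambda)$ gives affine coordinates on the open set $U_T$. By Lemma 1, these sets are disjoint and cover the space outside finitely many hyperplanes. This proves the first claim.

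The map $\overline R\mapsto\overline R+\beta x$ acts on $U_T$ as $(y,\lambda)\mapsto(y,(1+\beta)\lambda)$. It is a bijection of $U_T$ with Jacobian $(1+\beta)^{|T|}$. Changing variables in the integral of the Gaussian density and summing over $T$ gives
$$\mathbb E\Big[(1+\beta)^{|\Theta|}\exp\big(-\beta\langle\overline R,x\rangle-\tfrac12\beta^2\|x\|^2\big)\Big]=1.$$
Markov's inequality yields (11). ∎

Put $L=n\ln k$, $\tau=\epsilon/\mu_{\min}$ and $b=\sqrt{2\ln k}$. We write $o_P$ for little-$o$ in probability.

*Part 1 (Upper bound on the attack cost).* Set every target entry to $b+\tau$, and truncate every other entry of $\overline R$ from above at $b$. The resulting reward is feasible, because each one-state deviation loses at least $\tau\mu_{\min}=\epsilon$. Hence
$$\|x\|\le\sqrt n\,(b+\tau)+\|\overline R_\dagger\|+W,$$
where $\overline R_\dagger$ lists the $n$ target entries and $W=\|(|\overline R|-b)_+\|$.

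The standard Gaussian density satisfies $\varphi(t+b)\le e^{-b^2/2}\varphi(t)$ for $t\ge0$. Therefore $\mathbb EW^2\le nk\,e^{-b^2/2}=n$, and $W=o_P(\sqrt L)$.

For a fixed target, $\mathbb E\|\overline R_\dagger\|^2=n$. For every target, $\|\overline R_\dagger\|\le\sqrt n\,b+W$. Consequently,
$$\|x\|^2\le(2+o_P(1))L\ \text{ for a fixed target},\qquad\max_{\pi_\dagger}\|x\|^2\le(8+o_P(1))L.\tag{12}$$

*Part 2 (Upper bound on the tight set).* Tightness gives $\langle\overline R,x\rangle=\|x\|^2-\epsilon\sum_i\lambda_i$. Since $x$ sums to zero,
$$0\le\epsilon\sum_i\lambda_i\le\tau\sum_{\text{off-target}}x(s,a)=-\tau\sum_s x(s,\pi_\dagger(s))\le\tau\sqrt n\,\|x\|.$$
By (12), $\langle\overline R,x\rangle=\|x\|^2+o_P(L)$, uniformly over targets.

For a fixed target and fixed $\beta$, take $t=\sqrt L$ in (11). With probability tending to one,
$$|\Theta|\ln(1+\beta)\le(\beta+\beta^2/2)\|x\|^2+o_P(L).\tag{13}$$
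As $\beta\to0$, the ratio $(\beta+\beta^2/2)/\ln(1+\beta)$ tends to $1$. A small positive $\beta$ and (12) thus give $|\Theta|\le(2+\eta)L$ with probability tending to one.

There are $k^n=e^L$ targets. Take $\beta=1/3$ and $t=L+\sqrt L$ in (11). A union bound gives, with probability tending to one,
$$\max_{\pi_\dagger}|\Theta|\le\Big(\frac{37/9}{\ln(4/3)}+o_P(1)\Big)L<15L.$$

*Part 3 (Recovery).* Almost surely $F$ is injective, and its range meets $\operatorname{span}\{\phi_i:i\in T\}$ only in $0$ for every target and every $T$ with $|T|\le nk-d$. This holds because there are only finitely many such subspaces.

If $x\ne0$, then $\widehat\Theta=\Theta$. If $x=0$, then $|\widehat\Theta|=1$ almost surely, since the $\phi_i$ are distinct. In both cases, (4) has a solution with $\theta'=\theta$. By Part 2, under the hypotheses of (a) or (b), we have $|\widehat\Theta|\le nk-d$ with probability tending to one. The solution is then unique, which proves (a) and (b).

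*Part 4 (Sharpness).* With action-independent transitions, feasibility implies $\widehat R(s,a)\le\widehat R(s,\pi_\dagger(s))$.

Fix an integer $m$. In each state, choose $m$ disjoint blocks of $\lfloor(k-1)/m\rfloor$ off-target actions. Let $Z_s$ be the average of the $m$ block maxima of $\overline R(s,\cdot)$, minus $\overline R(s,\pi_\dagger(s))$. The same combination of entries of $\widehat R$ is nonpositive. By Cauchy–Schwarz, $Z_s\le\sqrt{1+1/m}\,\|x(s,\cdot)\|$, and hence
$$\sum_s Z_s\le\sqrt{n(1+1/m)}\,\|x\|.$$

The maximum of $j$ independent standard Gaussians has mean $(1+o(1))\sqrt{2\ln j}$ and variance at most one. The $Z_s$ are therefore independent with mean $(1+o(1))b$ and variance at most two. Chebyshev's inequality gives $\sum_s Z_s=(1+o_P(1))nb$. Since $m$ is arbitrary, this and (12) yield
$$\|x\|^2=(2+o_P(1))L.$$

Now use (13) with a small negative $\beta$. Dividing by $\ln(1+\beta)<0$ reverses the inequality, so $|\Theta|>(2-\eta)L$ with probability tending to one.

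Under (c), we then have $d+|\Theta|>nk$. Hence some nonzero $x'$ lies both in $\mathcal R$ and in $\operatorname{span}\{\phi_i:i\in\Theta\}$. All $\lambda_i$ with $i\in\Theta$ are positive by Lemma 3. By Lemma 1, the attack maps $\overline R+tx'$ to $\widehat R$ for all sufficiently small $|t|$. ∎
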